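# Meyer's simplicial covering algorithm can be exponentially faster than every simplicial partitioning algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether Meyer's covering algorithm for concave minimization can profit from the overlaps between its simplices. In each dimension $n\ge 6$ we construct an instance, with a piecewise linear objective and polynomially many constraints, that the algorithm solves in $O(n^6)$ iterations using its own initial simplex, subdivision point and test for duplicates. On this instance, every partition into simplices that proves exact optimality by the usual lower bound has more than $(5/4)^{n-4}-n$ members, whatever the initial simplex and the subdivision rule. The main step shows that, with three extra variables, the algorithm can be made to execute a prescribed program of cone subdivisions.

**Key Words:** concave minimization, simplicial covering algorithm, dissection.

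**Résumé**

Nous construisons des instances de minimisation concave que l'algorithme de recouvrement de Meyer, avec détection des doublons, résout en $O(n^6)$ itérations. Toute partition en simplexes qui prouve l'optimalité exacte par la borne usuelle y est de taille exponentielle.

**Mots clés :** minimisation concave; recouvrement simplicial; dissection.

## 1 Introduction

We consider the problem

$$(CP)\qquad \min\{f(x)\mid x\in P\},$$

where $f$ is concave on $\mathbb R^n$ and $P$ is a polytope given by linear inequalities. Simplicial branch-and-bound methods for $(CP)$ go back to Horst [7]. Most of them split a simplex into subsimplices with disjoint interiors, for instance by bisection, by $\omega$-subdivision [9] or along a constraint [11]. Overlapping simplices were used by Horst, Thoai and de Vries [8]. Meyer [10] obtained a finite algorithm by subdividing via an extreme point of $P$ that may lie outside the simplex.

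In [10] overlap is the price of finiteness, and the covering algorithm needs more iterations than $\omega$-subdivision on all three test instances. We ask the opposite question: can this algorithm, as it stands, be much faster than every partitioning algorithm?

Covers and partitions have been compared in discrete geometry. Bliss and Su [2] show by a Sperner labelling that a smallest cover of a polytope is no larger than any triangulation. They point out that the argument fails when the simplices do not meet face to face. Below et al. [1] find linear gaps between dissections and triangulations in dimension three, and da Fonseca [6] finds a slowly growing gap between covers and partitions of nonconvex polygons. A small cover would not by itself answer our question, however, because the algorithm has to find it. Its subdivision point is dictated by two linear programs, and it cannot simply enlarge a simplex: a subdivision with a single son would, by concavity, give no improvement.

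In this paper we show that the algorithm can nevertheless be steered, and that it can take $O(n^6)$ iterations where every partition needs exponentially many simplices. The comparison concerns exact solution, and partitioning algorithms that eliminate simplices only by the usual lower bound. The instances are artificial.

Two ideas have precedents. Instances that make an algorithm carry out a computation were built for the simplex method by Disser and Skutella [4] and by Fearnley and Savani [5], from whom we take the notion of a clock. Our program remembers only the current winner of a tournament, as does Stålmarck's proof of the ordering principle [12], which separates resolution from tree-like resolution [3].

Section 2 recalls the algorithm and introduces programs. Section 3 shows that the algorithm can execute them. Section 4 gives a lower bound for dissections, Section 5 proves the separation, and Section 6 concludes.

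## 2 Basic operations

We write $e^i$ for the unit vectors and $|x|$ for the sum of the coordinates of $x$.

### 2.1 The covering algorithm

For an $n$-simplex $S$, let $f_S$ be the affine function that agrees with $f$ at the vertices. The lower bound is $\alpha(S)=\min_{S\cap P}f_S$, and $\omega(S)$ is a minimizer. The subdivision point $\omega'(S)$ is an extreme point minimizing $f_S$ over the smallest face of $P$ that contains $\omega(S)$. The *sons* of $S$ are obtained by substituting $\omega'(S)$ for one vertex at which it has a positive barycentric coordinate.

The algorithm of [10] starts from the smallest simplex of the form $\{x\ge d,\ |x|\le d_0\}$ containing $P$. Each iteration subdivides a simplex of smallest bound, and the points $\omega'(S)$ update the incumbent. As usual, a simplex is deleted once its bound reaches the incumbent value. We include the test of [10, Section 5]: a son is ignored if it is already waiting, or was already subdivided at the current bound.

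The sons cover $S$, and their bounds are at least $\alpha(S)$ if $f(\omega'(S))>\alpha(S)$ [10, Propositions 1 and 2]. Hence no simplex is subdivided twice.

### 2.2 Partitions

A *dissection* of a polytope is a finite family of simplices of the same dimension, with disjoint relative interiors, whose union is the polytope. Additional vertices are allowed, and the simplices need not meet face to face.

A *partition certificate* for $(CP)$ is a finite family of $n$-simplices with disjoint interiors that cover $P$ and whose bounds $\alpha(S)$ are at least the optimal value. A partitioning algorithm that eliminates simplices only by this bound, or by a weaker one, ends with such a certificate.

**Proposition 1** *Let finitely many full-dimensional simplices with disjoint interiors cover a full-dimensional polytope $P$. If a polytope $Q\subseteq P$ meets each of them in a face of that simplex (possibly empty), then some of these faces form a dissection of $Q$.*

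**Proof.** Take an interior point $u$ of $P$ on no facet hyperplane of the simplices. For $x\in Q$ and small $\delta>0$, the point $x+\delta(u-x)$ is interior to exactly one simplex $S(x)$, which contains $x$. If $x$ is in the relative interior of $S\cap Q$, whether $S(x)=S$ depends only on the facets of $S$ containing that face. Keep the faces of dimension $\dim Q$ for which the answer is yes. Their relative interiors are disjoint, and they cover a dense subset of $Q$. □

### 2.3 Programs

A *cone* in $\mathbb R^k$ is spanned by $k$ linearly independent nonnegative vectors, its *generators*. Its sons via a nonzero vector $w\ge0$ are obtained by substituting $w$ for one generator at which $w$ has a positive coordinate. They cover the cone.

A *program* is a sequence of instructions $(p_t,w_t)$, $t=1,\dots,T$, with $p_t>0$, $w_t\ge0$ and $|p_t|=|w_t|=1$. We start from the orthant. Instruction $t$ replaces every current cone containing $p_t$ by its sons via $w_t$. We require that $p_t$ lie on the boundary of no current cone.

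The generator $w_t$ receives the *date* $t$, and the initial generators have date 0. Two cones count as the same only if they have the same generators with the same dates. If $w_t$ is already a generator, only its date changes. The *width* is the largest number of current cones.

The program *resolves* a polytope $Q\subseteq\{m\ge0:|m|=1\}$ if each final cone $K$ meets $\operatorname{cone}(Q)$ in a face of $K$ generated by vertices of $Q$.

For $k\ge3$, let $Q_k$ be the truncated simplex with vertices $(e^j+\varepsilon_ke^c)/(1+\varepsilon_k)$, $j\ne c$, where $\varepsilon_l=1/(2l)$.

**Proposition 2** *Some program of length $O(k^4)$ and width $O(k^2)$ resolves $Q_k$.*

**Proof.** We omit normalizations. To *aim at a cone near $x$* means to take $p_t$ interior to that cone, and so close to $x$ that it lies in no current cone missing $x$. For $c\le l$ let

$$B^l_c=\Big\{m\ge0:\ m_c\ge\varepsilon_l\sum_{j\le l,\,j\ne c}m_j\Big\}.$$

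Its generators are $e^c$, the vectors $e^j+\varepsilon_le^c$ $(j\le l,\ j\ne c)$ and $e^{l+1},\dots,e^k$. The orthant is $B^1_1$. We pass from the cones $B^l_c$ to the cones $B^{l+1}_c$ in three steps, keeping all unit generators at date 0.

Put $\varepsilon=\varepsilon_l$, $\varepsilon'=\varepsilon_{l+1}$ and $e=e^{l+1}$. For a given $c$, put $a_c=e^c$, $a_j=e^j+\varepsilon e^c$ for $j\neq c$, and $b_j=a_j+\varepsilon e$.

*Splitting.* For each $c$, introduce $b_1,\dots,b_l$ into $B^l_c$, with $b_c$ last, aiming near $e^c+e$ at the cone that still has the generator $e$. The vector $b_r$ gives two sons. One of them, $M_{cr}$, loses $e$, and the other continues. Let $K_c$ be the last continuing son. No other cone is hit: $B^l_{c'}$ misses $e^c+e$ for $c'\ne c$, and $m_{l+1}\le\varepsilon(m_1+\dots+m_l)$ on $M_{cr}$.

*Enlarging $K_c$.* Aiming at $K_c$ near $e^c+e$, introduce

$$e^j+\varepsilon'e=b_j-\varepsilon b_c-(\varepsilon-\varepsilon^2-\varepsilon')e\quad(j\le l,\ j\ne c),$$

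and then $e^c+\varepsilon'e=b_c-(\varepsilon-\varepsilon')e$. Since $\varepsilon'\le\varepsilon-\varepsilon^2$, each instruction has a single son, and $K_c$ grows into $B^{l+1}_{l+1}$. The only other cone that can be hit is a copy of $B^{l+1}_{l+1}$ obtained earlier. Its dates are renewed, so the two cones end up the same. We do this for all $c$ before going on.

*Enlarging $M_{cr}$.* Put $a'_j=e^j+\varepsilon'e^c$. We have $\varepsilon-\varepsilon'-\varepsilon\varepsilon'>0$ and, for $j\ne c$,

$$a_j=a_j'+(\varepsilon-\varepsilon')e^c,\qquad b_j=a'_j+\varepsilon a'_{l+1}+(\varepsilon-\varepsilon'-\varepsilon\varepsilon')e^c,\qquad b_c=\varepsilon a'_{l+1}+(1-\varepsilon\varepsilon')e^c .$$

Aim at $M_{cr}$ near $e^c$. First replace each generator $a_j$, $j\ne c$, by $a'_j$. Then replace $b_r$ by $a'_{l+1}$, and finally each remaining $b_j$ by $a'_j$. By the identities, each instruction has a single son, and the result is $B^{l+1}_c$. The cones inside $B^{l+1}_{c'}$, $c'\neq c$, miss $e^c$. The untreated cones $M_{cr'}$ miss the interior of $M_{cr}$. So only an earlier copy of $B^{l+1}_c$ can also be hit, and it merges as before.

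Once $l=k$, put $\varepsilon=\varepsilon_k$. For each $c$, aiming near $e^c$, introduce successively the vectors

$$e^c+\varepsilon e^j=\varepsilon(e^j+\varepsilon e^c)+(1-\varepsilon^2)e^c\qquad(j\ne c).$$

Each son that loses $e^c$ is generated by vertices of $Q_k$. The last cone with generator $e^c$ meets $\operatorname{cone}(Q_k)$ in its facet opposite to $e^c$. Each stage has $O(k^3)$ instructions and $O(k^2)$ cones. □

## 3 Simulation result

**Theorem 1** *Let a program in $\mathbb R^k$, of length $T$ and width $W$, resolve a polytope $Q$ with $N$ vertices. Put $I=(T+kN+k^2)(W+k)$. There is an instance of $(CP)$ in dimension $k+3$, with $f$ piecewise linear and $O(kI)$ constraints, such that:*

*(a) the covering algorithm stops after $O(I)$ iterations, however ties are broken;*

*(b) every partition certificate has at least as many simplices as a smallest dissection of $Q$.*

The proof occupies this section. We first translate the program into a *script*, whose steps resemble the linear programs solved by the algorithm. We then add two variables that act as a clock.

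### 3.1 Scripts

A script in $\mathbb R^d$ is a sequence of *blocks*. A block consists of one or two nonzero vectors $p\ge0$, each with a *weight* $\mu(p)\ge0$ and a *threshold* $\theta(p)$. We require that $\mu(p)+|p|$ be the same for the vectors of a block.

Generators now carry weights as well as dates, and the initial ones have weight 0. For a cone $K$, let $\mu_K$ be the linear function equal to the weights at the generators. The *score* of $p$ is $\theta(p)-\mu_K(p)$.

The cone $K$ is *passive* for a block if some linear function $\chi$ satisfies $\chi\ge\mu_K$ on $K$ and $\chi(p)<\theta(p)$ on the block. This holds if $K$ misses the convex hull of the block: add to $\mu_K$ a large multiple of a separating function.

The cone $K$ is *active with choice $w$* in either of two cases:

- (i) the block is $\{w\}$, $w\in K$, and the score of $w$ is negative;
- (ii) the block is $\{u,w\}$, both scores are negative, and that of $w$ is strictly smaller. Moreover $u\in K$, $w\notin K$, the segment $[u,w]$ has a second point in $K$, and every coordinate in $K$ that is positive for $w$ is positive for $u$.

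We require every current cone to be passive or active. An active cone is replaced by its sons via its choice. The script *resolves* $\tilde Q\subseteq\{m\ge0:|m|=1\}$ if each final cone meets $\operatorname{cone}(\tilde Q)$ in a face whose generators are multiples of vertices of $\tilde Q$, with weight 0 and positive date.

**Proposition 3** *Under the assumptions of Theorem 1, a script in $\mathbb R^{k+1}$ with $2k+T+N$ blocks resolves $\tilde Q=\{(3,q)/4:q\in Q\}$. It has at most $W+k$ current cones up to block $2k+T$, and at most $(k+1)W+k$ afterwards.*

**Proof.** Write vectors as $(r,m)\in\mathbb R\times\mathbb R^k$ and put $a=(1,0)$.

*Preparation.* For $i=1,\dots,k$ we use two blocks. The first is $\{(3/2,e^i)\}$, with weight 1 and threshold $-1$. It splits the cone having the generator $a$ into an inner son, which keeps $a$, and an outer son, which keeps $(0,e^i)$.

The second block is $\{(1,e^i),(2,e^i)\}$, with weights $1,0$ and thresholds $0,1/3$. The scores are $-1,-2/3$ for the inner son and $-2/3,-1$ for the outer son. Both are active of type (ii). The inner son replaces $(3/2,e^i)$ by $(1,e^i)$, and the outer son replaces it by $(2,e^i)$. Earlier outer cones miss both blocks.

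We obtain the cone generated by $a,(1,e^1),\dots,(1,e^k)$, and $k$ outer cones. The function

$$\chi_0(r,m)=(r+m_1+\dots+m_{k-1})/2$$

is at least the weight at every generator of an outer cone.

*Instructions.* Let $\gamma>0$ be small, $E_0=0$, and $E_t=\gamma^{T+1-t}$ for $t\ge1$. Instruction $t$ becomes the block

$$w=(1-E_t,\,w_t),\qquad u=(1+\gamma E_t,\,p_t),$$

with weights $1$ and $1-(1+\gamma)E_t$, and thresholds $1-E_t/3$ and $1-E_t/4$. The outer cones are passive, because

$$\chi_0(w)\le1-E_t/2,\qquad \chi_0(u)=1+\gamma E_t/2-(p_t)_k/2 .$$

By induction, the other current cones are the lifts $\hat K$ of the current cones $K$ of the program. Here $\hat K$ is generated by $a$ and by the vectors $(1-E_{s(v)},v)$, where $v$ is a generator of $K$ and $s(v)$ is its date. Thus $\mu_{\hat K}=|m|$, and the scores of $w$ and $u$ are $-E_t/3$ and $-E_t/4$.

If $m=\sum\lambda_vv$, the coordinate of $(r,m)$ at $a$ is $r-|m|+\sum\lambda_vE_{s(v)}$, where $E_{s(v)}\le\gamma E_t$. For small $\gamma$ it is negative at $w$. There are two cases.

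- If $p_t\in K$, then $u$ is interior to $\hat K$. So $\hat K$ is active with choice $w$, and its sons are the lifts of the sons of $K$.
- If $p_t\notin K$, suppose that $(1-\lambda)u+\lambda w\in\hat K$. The coordinate at $a$ gives $\lambda\le2\gamma$. But then $(1-\lambda)p_t+\lambda w_t\notin K$ for small $\gamma$. So $\hat K$ misses the segment and is passive.

*Completion.* For each vertex $q$ of $Q$, append the block $\{(3,q)\}$ with weight 0 and threshold $-1$. The cones containing $(3,q)$ are active and the others are passive.

A cone with generator $a$ projects onto a final cone of the program. It therefore contains $(3,q)$ exactly when it has a generator $(1-E_s,q)$. One son then replaces this generator and the other loses $a$.

In a cone without $a$, all generators satisfy $r\le3|m|$, with equality only for vectors $(3,q)$. Such a cone meets $\operatorname{cone}(\tilde Q)$ in the face spanned by these vectors, and is passive for the remaining blocks. At the end, the cones with generator $a$ also meet $\operatorname{cone}(\tilde Q)$ in the face spanned by their generators $(3,q)$. Each lift has produced at most $k+1$ cones. □

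### 3.2 The objective function

Fix this script. Let $R$ be its number of blocks, and let $\mathcal K_t$ be its family of cones after block $t$. From now on dates refer to blocks.

Let $\eta>0$ be sufficiently small and put $\tau=\eta^2$. In this subsection and the next, the constant $C$ and the constants in $O(\cdot)$ may depend on the script but not on $\eta$. We use coordinates $(m,z,h)\in\mathbb R^{k+1}\times\mathbb R\times\mathbb R$ and the following points, each with a prescribed *defect*.

| point | $m$ | $z$ | $h$ | defect |
|---|---|---|---|---|
| $o$ | $0$ | $0$ | $0$ | $0$ |
| $\ell$ | $0$ | $0$ | $-1$ | $0$ |
| $\bar e^i$ | $e^i$ | $0$ | $0$ | $0$ |
| $c_t$, $0\le t\le R$ | $0$ | $\tau^t$ | $\tau^{2t}$ | $2\tau^{2t+1}$ |
| $x_t(p)$, $p$ in block $t$ | $\eta\tau^{2t}p$ | $2\tau^t$ | $\tau^{2t}(3+\eta\theta(p))$ | $\eta\tau^{2t}\mu(p)$ |
| $x_*(q)$, $q$ a vertex of $\tilde Q$ | $\tau^{2R+2}q$ | $\tau^{R+1}$ | $0$ | $0$ |

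Let $V$ consist of all these points except $\ell$ and the $\bar e^i$. The variables of $(CP)$ are $(m,z,z-h)$. In these variables $o,\ell,c_0$ and the $\bar e^i$ are the vertices of the standard simplex $S_0$, which contains $V$. Let $y=1-|m|-2z+h$ be the barycentric coordinate of $o$ in $S_0$.

The convex envelope of the defects on $S_0$ takes the prescribed value at every point of the table:

- This is clear where the defect is 0.
- The points $c_t$ lie in the face $m=0$, where all defects are values of the convex function $2\tau z^2$.
- For block $t$, let $L=\mu(p)+|p|$. The affine function $L\eta\tau^t(z-\tau^t)-|m|$ equals the defect at the points $x_t(p)$. It is at most $2\tau^{2s+1}$ at $c_s$ for $s<t$, and at most 0 at all other points of the table.

Extend the envelope to $\mathbb R^n$ by

$$g(x)=\min\Big\{\sum\lambda_v\,\mathrm{defect}(v)+\Lambda\Big\|x-\sum\lambda_vv\Big\|_1:\ \lambda\ge0,\ \sum\lambda_v=1\Big\},$$

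where $v$ ranges over the table and $\Lambda$ is so large that $g$ equals the envelope on $S_0$. We define $f=h-g$. This function is concave and piecewise linear, and it is nonnegative at every point of the table except $\ell$.

### 3.3 The run

We first describe the run for $P=\operatorname{conv}V$. For a cone $K$, let $S(K,t)$ be the simplex whose vertices are $o,\ell,c_t$ and one point for each generator of $K$. This point is $\bar e^i$ for the generator $e^i$ of date 0, and $x_s(p)$ for a generator $p$ of date $s\ge1$. The initial simplex is $S_0=S(\mathbb R^{k+1}_+,0)$.

For a linear function $\chi$ put

$$A_{t,\chi}=h-2\tau^tz-\chi(m).$$

If $S=S(K,t-1)$, then $f_S=A_{t,\chi_S}$, where $\chi_S$ vanishes at the generators of date 0 and

$$\chi_S(p)=\mu(p)-4\tau^{t-s}/\eta\quad\text{at a generator } p\text{ of date } s\ge1.\tag{1}$$

If $\chi\ge\chi_S$ on $K$, then $A_{t,\chi}\le f_S$ on $S$.

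Suppose that $\chi=O(1)$. Then $A_{t,\chi}$ is positive at $c_s$ and $x_s(p)$ for $s<t$. For $t\le R$,

$$A_{t,\chi}(c_t)=-\tau^{2t},\qquad A_{t,\chi}(x_t(p))=\tau^{2t}\big(-1+\eta(\theta(p)-\chi(p))\big),\tag{2}$$

and $A_{t,\chi}=O(\tau^{2t+1})$ at the remaining points of $V$.

**Passive cones.** Let $K\in\mathcal K_{t-1}$ be passive for block $t$, with witness $\chi$, and let $S=S(K,t-1)$. By (1), $\chi\ge\chi_S$ on $K$. By (2), $c_t$ is the only minimizer of $A_{t,\chi}$ on $P$. It lies in the relative interior of the triangle $o\,\ell\,c_{t-1}$, where $A_{t,\chi}=f_S$. Hence $\omega(S)=\omega'(S)=c_t$. The sons are $S(K,t)$, a simplex without $o$, and a simplex without $\ell$.

**Active cones.** Let $K\in\mathcal K_{t-1}$ be active with choice $w$, and let $S=S(K,t-1)$. By (1), $\chi_S=\mu_K+O(\eta)$.

For $p$ in the block, the barycentric coordinates of $x_t(p)$ at $c_{t-1}$, $\ell$ and $o$ are

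$$2\tau(1+O(\tau)),\qquad 2\tau^{2t-1}(1+O(\tau)),\qquad 1-O(\tau).$$

The other coordinates are positive multiples of those of $p$ in $K$.

In case (i), $x_t(w)$ thus lies in $S$, and by (2) it is the only minimizer of $f_S$ on $P$.

In case (ii), let $\lambda$ be a coordinate function of $K$ that vanishes where $[u,w]$ leaves $K$, with $\lambda(u)>0>\lambda(w)$. Choose $\nu$ so that $\chi=\chi_S+\nu\lambda$ satisfies $\theta(u)-\chi(u)=\theta(w)-\chi(w)$. Then $\nu>0$, $\nu=O(1)$, and the common value is negative. By (2), $A_{t,\chi}$ is minimized on $P$ exactly along the segment $[x_t(u),x_t(w)]$, which is therefore an edge. Just one point of this edge lies in $S$ and has $A_{t,\chi}=f_S$, namely the one with $\lambda=0$. This point is $\omega(S)$. It is interior to the edge, and $f_S$ is smaller at $x_t(w)$ than at $x_t(u)$.

In both cases $\omega'(S)=x_t(w)$. The sons are the simplices $S(K',t-1)$, for the sons $K'$ of $K$, and three simplices that lose $o$, $\ell$ or $c_{t-1}$.

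Now consider $S'=S(K',t-1)$. Let $\lambda$ be the coordinate function of $K$ belonging to the replaced generator. It is positive on the block, so $\chi=\mu_K-C\lambda$ satisfies $\chi(p)<\theta(p)$ there for large $C$. By (1), $\chi\ge\chi_{S'}$ at the old generators. The same holds at $w$, since $\chi_{S'}(w)=\mu(w)-4/\eta$. The argument for passive cones now applies. The subdivision point of $S'$ is $c_t$, and the sons are $S(K',t)$, a simplex without $o$, and a simplex without $\ell$.

**Final phase.** We have reached the simplices $S(K,R)$, $K\in\mathcal K_R$. Let $\Gamma$ be the set of vertices of $\tilde Q$ that have a multiple among the generators of $K$. We show that the points representing these generators are *converted*, one at a time, into the points $x_*(q)$.

Let $S$ arise from $S(K,R)$ by some conversions. Again $f_S=A_{R+1,\chi_S}$, and for any $\chi$,

$$A_{R+1,\chi}(x_*(q))=-\tau^{2R+2}(2+\chi(q)).$$

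For converted $q\in\Gamma$ we have $\chi_S(q)=-2$. For unconverted $q$, (1) shows that $\chi_S(q)=O(\eta)$. The generators have distinct dates, and this value is strictly largest for the oldest one. Let $-\rho$ be this largest value, or $\rho=2$ if nothing is left to convert.

Since $K\cap\operatorname{cone}(\tilde Q)=\operatorname{cone}(\Gamma)$, Motzkin's theorem gives a linear function $\zeta$ that is nonpositive on $\tilde Q$, zero on $\Gamma$, and positive at the other generators. For large $C$, the function $\chi=-\rho|m|+C\zeta$ satisfies $\chi\ge\chi_S$ on $K$. Moreover $A_{R+1,\chi}\ge-\tau^{2R+2}(2-\rho)$ on $V$. If $\rho=2$, this gives $\alpha(S)\ge0$.

Otherwise let $q$ be the oldest unconverted element of $\Gamma$. The inequality $\chi\ge\chi_S$ is strict at all other generators. We may therefore add to $\chi$ a small linear function that is zero at $q$ and negative at the other vertices of $\tilde Q$. Then $x_*(q)$ is the only minimizer of $A_{R+1,\chi}$ on $P$.

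This point is a combination, with positive coefficients, of $o$, $\ell$, $c_R$ and the point representing $q$. Indeed, the last coefficient is $O(\tau^2/\eta)$. The $z$-coordinate then gives $\tau(1+O(\eta))$ at $c_R$, and the $h$-coordinate gives a positive coefficient $O(\tau^{2R+1})$ at $\ell$. Hence $\omega'(S)=x_*(q)$. One son converts $q$, and the other three lose $o$, $\ell$ or $c_R$.

**The remaining sons.** We claim that they all have $\alpha\ge0$. A son without $\ell$ has $f\ge0$ at every vertex. For each other son we give an affine function $A$ with $A\le f$ at its vertices and $A\ge0$ on $V$. Fix $C>\max\mu(p)/|p|$. Each function below has $h-A\ge0$ at $\ell$ and the $\bar e^i$. It is also positive at all points $c_s$ and $x_s(p)$ with $s$ smaller than the current block (all $s\le R$ in the final phase).

- *A son with no vertex $c_s$.* Take $A=h-C(|m|-\tau^{R+1}z)$. It vanishes at $o$ and at the $x_*(q)$, and is positive on the rest of $V$. At $x_s(p)$ we have $h-A=C\eta\tau^{2s}(|p|-O(\eta))$, which exceeds the defect.

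- *A son without $o$, created at block $t$.* Take $A=h-\frac94\tau^tz-C|m|+2\tau^{2t}y$. The quantity $h-A$ is at least $\frac94\tau^{2t-1}-2\tau^{2t}$ at $c_{t-1}$, at least $\frac14\tau^{2t}$ at $c_t$, and at least $C|m|$ at $x_s(p)$ for $s\le t$. Each of these is at least the defect. Up to $O(\eta)$, the ratio $A/\tau^{2t}$ equals $\frac34$ at $c_t$, $\frac12$ at $x_t(p)$, and $2$ at $o$ and at all later points.

- *A son without $o$, created in the final phase.* Take $A=h-3\tau^{R+1}z-C|m|+\kappa y$, where $\kappa=O(\tau^{2R+2})$ is the positive number that makes $A$ vanish at the $x_*(q)$. Then $h-A$ is at least $3\tau^{2R+1}-\kappa$ at $c_R$ and at least $C|m|$ at every $x_s(p)$. Again these are at least the defects.

### 3.4 Constraints and conclusion of the proof

The simplices to be subdivided number at most $\sum_t(|\mathcal K_{t-1}|+|\mathcal K_t|)+(k+1)|\mathcal K_R|$. By Proposition 3 this is $O(I)$.

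The polytope $\operatorname{conv}V$ may have many facets, but the analysis used only two kinds of facts about it. The first is that certain functions $A$ are nonnegative on it. The second is that, for each subdivided simplex, one function $A$ attains its minimum $A^*$ exactly on a given point or segment $E$.

Describe $E$ by at most $2n$ inequalities $\varphi\ge0$. For large $\Lambda'$, the inequalities

$$A\ge A^*,\qquad \varphi+\Lambda'(A-A^*)\ge0$$

hold on $V$, and they imply the second fact. We define $P$ by these inequalities, the inequalities $A\ge0$ of the first kind, and those of $S_0$. There are $O(kI)$ of them, and Section 3.3 remains valid. Since $o,c_0\in P\subseteq S_0$, the algorithm starts from $S_0$.

The subdivisions described form no cycle, so the simplices that are not subdivided cover $S_0$. Their bounds are nonnegative, and therefore the optimal value is $f(o)=0$. All the other simplices have negative bounds. The algorithm subdivides exactly these, once each. In doing so it finds a point $x_*(q)$, of value 0, because the final cones cover $\tilde Q$. This proves (a).

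For (b), let $\hat Q$ be the convex hull of the points $x_*(q)$. It is an affine copy of $Q$. The set $Z=\{g=0\}$ is the convex hull of the points of defect 0. On these points $|m|-\tau^{R+1}z\ge0$, with equality only at $o$, $\ell$ and the $x_*(q)$. Maximizing $z$ on the resulting face shows that $\hat Q$ is a face of $Z$.

Let $\alpha(S)\ge0$ and $x\in S\cap\hat Q$. Since $h(x)=0$ and $g\ge0$, every vertex of $S$ at which $x$ has a positive coordinate lies in $Z$, hence in $\hat Q$. Thus $S\cap\hat Q$ is a face of $S$. As $V$ spans $\mathbb R^n$ affinely, Proposition 1 applies and gives (b). □

## 4 Lower bound for dissections

**Theorem 2** *Let $\mathcal D$ be a dissection of a simplex $\Delta$. For $S\in\mathcal D$, let $\nu(S)$ be the number of vertices of $S$ that are not vertices of $\Delta$. Then*

$$\sum_{S\in\mathcal D}(4/5)^{\nu(S)}\ge1 .$$

Take $\Delta=\{x\in\mathbb R^k_+:|x|=1\}$ and $[k]=\{1,\dots,k\}$. The vertices of $S$ form a nonsingular matrix, so we can number them $u^1,\dots,u^k$ with $u^j_j>0$. The *digraph* of $S$ has an arc $j\to i$ when $i\ne j$ and $u^j_i>0$. Let $A(S)$ be the set of nodes with an outgoing arc and no incoming arc. Let $B(S)$ be the set of heads of the arcs leaving $A(S)$.

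The next result is a substitute for Sperner's lemma. Because the simplices may not meet face to face, the walls between them receive labels of their own.

**Proposition 4** *Some $S\in\mathcal D$ satisfies $|A(S)|\le|B(S)|$.*

**Proof.** Suppose that $|A(S)|>|B(S)|$ for all $S$. Call a face of $S$ *inner* if it contains a point $x>0$. A *flag* is a chain $S=\sigma_0\supset\sigma_1\supset\dots\supset\sigma_t$ of inner faces, $t\ge0$, each a facet of the preceding one. Let $L_a$ be the linear span of $\sigma_a$.

*Labels.* For each span $L$ of a proper inner face, choose a linear form $\xi^L$ that vanishes on $L$, and on no span of an inner face that is not contained in $L$. The forms of a flag are then linearly independent. Choose numbers $\rho^L_j\in[1,1+1/k]$ that are algebraically independent over the field $\mathbb F$ generated by the coefficients of the forms. For $x>0$, let $J_L(x)$ be the set of indices $j$ maximizing $\rho^L_j|\xi^L_j|x_j$. For a flag, put $J(x)=\bigcup_{a\ge1}J_{L_a}(x)$.

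*Claim 1. If $x\in\sigma_t$ and $x>0$, then $A(S)\not\subseteq J(x)$.*

Write $x=\sum\lambda_ju^j$ and $a_{ij}=\lambda_ju^j_i/x_i$, so that $\sum_ja_{ij}\le1$. For $j\in A(S)$, the vertex $u^j$ is the only one with a positive $j$th coordinate. Hence $x_j=\lambda_ju^j_j$, and $u^j$ lies in every inner face. Each form $\xi$ of the flag therefore vanishes at $u^j$, which gives

$$|\xi_j|x_j\le\sum_{i\in B(S)}|\xi_i|x_i\,a_{ij}.$$

If $j\in J(x)$, it follows that $(1+1/k)\sum_{i\in B(S)}a_{ij}\ge1$. If this held for all $j\in A(S)$, summing would give $|A(S)|\le(1+1/k)|B(S)|<|B(S)|+1$, a contradiction.

Every vertex of $S$ has a positive coordinate outside $A(S)$. So we can fix $\beta>0$ such that every point of every $S$ has a coordinate outside $A(S)$ that exceeds $\beta$.

*Claim 2. For small $\delta>0$, if $x\in\sigma_t$ and $0<\min_jx_j\le\delta$, then $\{j:x_j\ge\beta\}\cup J(x)\ne[k]$.*

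Otherwise take a convergent sequence of counterexamples with the same flag and the same sets $J_{L_a}$. Let $X\ne\emptyset$ be the set of coordinates that tend to 0. Then $X\subseteq J(x)$. If $J_{L_a}$ meets $X$, the whole support of $\xi^{L_a}$ lies in $X$. Suppose that this happens for $r$ indices $a$; their sets $J_{L_a}$ cover $X$.

Fix one point $x$ of the sequence. Its coordinates in $X$ satisfy $r$ independent linear equations over $\mathbb F$. Their ratios therefore generate a field of transcendence degree at most $|X|-r-1$ over $\mathbb F$. This field contains $\rho^{L_a}_i/\rho^{L_a}_j$ for $i,j\in J_{L_a}$, and so contains $\sum(|J_{L_a}|-1)$ algebraically independent numbers. Hence $\sum|J_{L_a}|<|X|$, a contradiction.

*Continuous labels.* Let $\Delta'=\{x\in\Delta:x_j\ge\delta\text{ for all }j\}$, with $\delta<\beta$ so small that Claim 2 holds and every inner face meets the interior of $\Delta'$. Define maps into $\Delta$ by normalizing the following vectors:

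- $\psi(x)$ on $\Delta'$ has coordinates $(x_j-\beta)_+$;
- $\phi_S(x)$ on $S\cap\Delta'$ has the same coordinates outside $A(S)$, and 0 on $A(S)$;
- $\phi_L(x)$ on $\Delta'$ has coordinates $\big(\rho^L_j|\xi^L_j|x_j-\max_i\rho^L_i|\xi^L_i|x_i+\epsilon\big)_+$.

By compactness, for small $\epsilon>0$ both claims remain true on $\Delta'$ when $J_L(x)$ is replaced by the support of $\phi_L(x)$.

*A cycle.* Subdivide $\Delta'$ so that each inner face $\sigma$ defines a cellular chain $[\sigma]$, with coefficients modulo 2 and relative to $\partial\Delta'$. Take an abstract simplex with one vertex for each $S$ and each $L$. In its product with $\Delta'$, put

$$Y=\sum_{\text{flags}}[\sigma_t]\times\langle S,L_1,\dots,L_t\rangle .$$

This is a relative cycle. In its boundary, the terms from $\partial[\sigma_t]$ cancel those that omit the last vertex of a longer flag. The terms that omit an intermediate $L_a$ cancel in pairs, since a ridge of a simplex lies in two facets.

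There remain the terms that omit $S$. For given $L_1,\dots,L_t$, let $Y(L_1,\dots,L_t)$ be the sum of the chains $[\sigma_t]$ over the flags with these spans. For $t=0$ this sum is $[\Delta']$, whose relative boundary is 0. The chain $Y(L_1,\dots,L_{t+1})$ is the part of $\partial Y(L_1,\dots,L_t)$ lying in $L_{t+1}$. By induction all these sums vanish for $t\ge1$.

On the union of the cells that appear in the definition of $Y$, define

$$\Phi(x,s)=s_S\,\phi_S(x)+\sum_as_{L_a}\phi_{L_a}(x),$$

where $s$ denotes barycentric coordinates in the second factor. By Claim 1, $\Phi$ takes its values in $\partial\Delta$. By Claim 2, the straight homotopy from $\Phi(x,s)$ to $\psi(x)$ stays in $\partial\Delta$ when $x\in\partial\Delta'$. Since $Y$ projects to $[\Delta']$, we get $\psi_*[\Delta']=0$ in $H_{k-1}(\Delta,\partial\Delta;\mathbb Z_2)$. But $\psi$ maps each facet of $\Delta'$ into the corresponding facet of $\Delta$, and so has degree 1. This is a contradiction. □

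**Proof of Theorem 2.** Let $\emptyset\ne F\subseteq[k]$. By Proposition 1, $\mathcal D$ induces a dissection of the face of $\Delta$ with support $F$. Apply Proposition 4 to this dissection. It gives $S_F\in\mathcal D$ whose digraph has no arc leaving $F$ and, when restricted to $F$, satisfies $|A|\le|B|$.

In the restricted digraph, choose one node from each strong component that has no entering arc. Call this set $G$, and let $H\subseteq G$ be the set of isolated nodes. The nodes reachable from $G$ are exactly those of $F$. The set $G\setminus H$ consists of $A$ and of one node from each of several components of size at least 2. These components are disjoint from $A\cup B$. Hence

$$|G\setminus H|\le|F\setminus H|/2 .$$

For $F=\emptyset$, take any $S_F$ and $G=\emptyset$.

Fix $S$, and let $O=\{j:u^j=e^j\}$. If $S_F=S$, then $G\cap O=H$. Choose a random set $X\subseteq[k]$ that contains each $j$ independently, with probability $2/5$ if $j\in O$ and $1/4$ otherwise. Then

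$$\Pr[G\subseteq X\subseteq F]\ \ge\ \left(\tfrac25\right)^{|F\cap O|}\left(\tfrac12\right)^{|F\setminus O|}\left(\tfrac35\right)^{|O\setminus F|}\left(\tfrac34\right)^{k-|F\cup O|}=\left(\tfrac54\right)^{\nu(S)}\left(\tfrac25\right)^{|F|}\left(\tfrac35\right)^{k-|F|}.$$

On this event, $F$ is the set of nodes reachable from $X$. The events for different $F$ with $S_F=S$ are therefore disjoint, and

$$\sum_{F:\,S_F=S}\left(\tfrac25\right)^{|F|}\left(\tfrac35\right)^{k-|F|}\le\left(\tfrac45\right)^{\nu(S)}.$$

Summing over $S$, the left-hand sides add up to 1. □

## 5 Separation result

**Theorem 3** *For every $n\ge6$ there is an instance of $(CP)$ in $\mathbb R^n$, with $f$ piecewise linear and $O(n^7)$ constraints, such that:*

*(a) the covering algorithm of Section 2.1 stops after $O(n^6)$ iterations, however ties are broken;*

*(b) every partition certificate has more than $(5/4)^{n-4}-n$ simplices.*

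**Proof.** Put $k=n-3$ and apply Theorem 1 to the program of Proposition 2. Here $T=O(k^4)$, $W=O(k^2)$ and $N=k(k-1)$, so $I=O(k^6)$. This gives (a) and the number of constraints.

Add to a dissection of $Q_k$ the $k$ corner simplices that were cut off from $\Delta$. The result is a dissection of $\Delta$ in which every simplex has $\nu\ge k-1$. By Theorem 2 it has at least $(5/4)^{k-1}$ members. Hence a dissection of $Q_k$ has at least $(5/4)^{k-1}-k$ members, and (b) follows from Theorem 1(b). □

A radial subdivision creates at most $n+1$ simplices. On these instances, a partitioning algorithm based on radial subdivisions and on the bound $\alpha$ therefore needs exponentially many iterations to prove exact optimality. This holds even if it chooses its initial simplex and its subdivision points with full knowledge of $f$.

## 6 Conclusion

The subdivision point of the covering algorithm, although fixed by two linear programs, can be made to follow a prescribed program. As a result the algorithm can be exponentially faster than all partitioning algorithms that rely on the same bound. The test for duplicates, presented in [10] as a burden on the implementation, is what keeps our run small: it merges the branches of the tournament.

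The instances have many optimal solutions, and their data range over many orders of magnitude. The lower bound assumes zero tolerance and does not cover algorithms that use cuts or other elimination tests. We do not know whether a similar separation holds for strictly concave quadratic objectives.
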